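# A Short Proof of Asymptotic Normality for High Dimensional Post-Regularization Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chao, Ning and Liu showed that a calibrated regularized estimator of the mean response in a sparse linear model is asymptotically normal with bounded variance. We give a short, self-contained proof of their theorem. It needs no sub-exponential norms and no bound on the sample covariance matrix, and it quotes no concentration inequality. Its only tail estimate comes from comparing one power series with a geometric series. The proof covers the original tuning parameter and does not need the $\ell_1$ condition in the original variance bound.

**Keywords:** Asymptotic normality, Prediction interval, Debiasing, Linear model, Sub-Gaussian design

## 1 Introduction

When covariates outnumber observations, regression coefficients are usually estimated by regularization, and the resulting bias has to be corrected before an interval can be formed. Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) developed such corrections for individual coefficients. Chao, Ning and Liu (CNL below) treated the mean response $\mathbf{x}^{*\top}\boldsymbol\beta^*$ at a new, possibly dense, covariate $\mathbf{x}^*$. The same estimator, or a close variant, is studied by Cai and Guo (2017), Athey et al. (2018), Javanmard and Lee (2020), Tripuraneni and Mackey (2020) and Cai et al. (2021). Voltarelli and Oliveira (2026) handle individual coefficients under heavier tails and stronger sparsity conditions.

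This paper concerns the main theorem of CNL, their Theorem 2.3. Its substance is that a certain quadratic program is feasible and has bounded value. For feasibility, CNL argue as in Javanmard and Montanari (2014). They whiten the covariates, bound the sub-exponential norm of a product, center that product, and invoke Bernstein's inequality. For the value, they apply Bernstein's inequality again, to all $d^2$ entries of the sample covariance matrix. This second step requires an extra $\ell_1$ assumption.

We shorten both parts. For feasibility we expand the exponential of the *uncentered* product at a single value of its argument. The linear term is the mean that we need to subtract, and the other terms sum to at most twice the first of their bounds. For the value we take one expectation.

The ideas have earlier sources. The error decomposition and the feasible point $-\boldsymbol\Sigma^{-1}\mathbf{x}^*$ are those of CNL, and go back to van de Geer et al. (2014) and Javanmard and Montanari (2014). Expanding an exponential moment is Bernstein's classical method, and doing so with uncentered moments appears in Birgé and Massart (1998); see also Boucheron et al. (2013, Theorem 2.10). The closest later analysis is that of Tripuraneni and Mackey (2020, Theorem 3), who already bound the variance in expectation without an $\ell_1$ condition. Our contribution is to reduce these ideas to a complete argument that needs none of the usual supporting theory.

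Section 2 states the results, and Section 3 compares the proof with earlier ones. Appendix A contains the proofs. Appendix B checks that our conditions include those of CNL.

### 1.1 Notations

We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\mathbf e_j$ for the $j$th coordinate vector, and $\Phi$ for the standard normal distribution function. Limits are taken as $n\to\infty$. The positive constants $\sigma, C, C_{\min}, C_{\max}$ do not depend on $n$.

**Definition 1.1** (Sub-Gaussian norm). For a random vector $\boldsymbol U$,
$$\|\boldsymbol U\|_{\psi_2}=\sup_{\|\mathbf u\|_2=1}\ \sup_{q\ge1}\ q^{-1/2}\big(\mathbb E|\mathbf u^\top\boldsymbol U|^q\big)^{1/q}.$$

**Definition 1.2** (Conditional normal approximation). Let $v_n\ge 0$ be a function of the design $\mathbf X$. We write $T_n\rightsquigarrow N(0,v_n)$ given $\mathbf X$ if
$$\sup_f\Big|\mathbb E[f(T_n)\mid\mathbf X]-\int f\,dN(0,v_n)\Big|=o_{\mathbb P}(1),$$
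where $f$ ranges over the 1-Lipschitz functions from $\mathbb R$ to $[0,1]$.

## 2 Asymptotic Normality for Linear Models

Consider the model
$$\mathbf Y=\mathbf X\boldsymbol\beta^*+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\mid\mathbf X\sim N(0,\sigma^2\mathbf I_n),\tag{2.1}$$
where $\mathbf X$ has rows $\boldsymbol X_1,\dots,\boldsymbol X_n\in\mathbb R^d$ and $\boldsymbol\beta^*$ has $s^*$ nonzero entries. The new covariate $\mathbf x^*$ is fixed. If it is random and independent of the sample, we condition on it.

Put $\widehat{\boldsymbol\Sigma}=\mathbf X^\top\mathbf X/n$. Given an initial estimator $\widehat{\boldsymbol\beta}$, the estimator of CNL is
$$S_{\mathbf x}(\widehat{\boldsymbol\beta})=\mathbf x^{*\top}\widehat{\boldsymbol\beta}-n^{-1}\widehat{\mathbf w}^\top\mathbf X^\top(\mathbf Y-\mathbf X\widehat{\boldsymbol\beta}),$$
where
$$\widehat{\mathbf w}\in\operatorname{argmin}\big\{\mathbf w^\top\widehat{\boldsymbol\Sigma}\mathbf w:\ \|\mathbf x^*+\widehat{\boldsymbol\Sigma}\mathbf w\|_\infty\le\lambda'\big\}.\tag{2.2}$$
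In the variable $\mathbf X\mathbf w$, this program asks for the shortest vector in a closed convex set. So whenever it is feasible, a solution exists and $\mathbf X\widehat{\mathbf w}$ is determined by $\mathbf X$. Otherwise we set $\widehat{\mathbf w}=0$. Write
$$T_n=\sqrt n\,\big(S_{\mathbf x}(\widehat{\boldsymbol\beta})-\mathbf x^{*\top}\boldsymbol\beta^*\big),\qquad \widehat V=\widehat{\mathbf w}^\top\widehat{\boldsymbol\Sigma}\widehat{\mathbf w}.$$

**Assumption 2.1** (Design). The rows $\boldsymbol X_i$ are i.i.d., and the eigenvalues of $\boldsymbol\Sigma=\mathbb E\boldsymbol X_i\boldsymbol X_i^\top$ lie in $[C_{\min},C_{\max}]$. Moreover, $\|\boldsymbol\Sigma^{-1/2}\boldsymbol X_i\|_{\psi_2}\le C$, $\|\mathbf x^*\|_2=1$ and $18\log d\le n$.

Define
$$\rho=\frac{C_{\max}}{C_{\min}},\qquad \mathbf w^*=-\boldsymbol\Sigma^{-1}\mathbf x^*,\qquad \lambda_0=C^2\sqrt{\frac{128\rho\log d}{n}}.$$
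The theorem rests on one lemma.

**Lemma 2.2.** Under Assumption 2.1, the event $\mathcal A=\{\|\mathbf x^*+\widehat{\boldsymbol\Sigma}\mathbf w^*\|_\infty\le\lambda_0\}$ has probability at least $1-2/d$.

*Proof.* Given in Appendix A.1. □

**Theorem 2.3.** Let (2.1) and Assumption 2.1 hold, with $d\to\infty$ and $\lambda_0\le\lambda'=\mathcal O(\sqrt{\log d/n})$. Suppose that
$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1=\mathcal O_{\mathbb P}\big(s^*\sqrt{\log d/n}\big)\quad\text{and}\quad s^*\log d=o(\sqrt n).$$
Then $T_n=N+\xi$, where $N\mid\mathbf X\sim N(0,\sigma^2\widehat V)$ and $\xi=\mathcal O_{\mathbb P}(s^*\log d/\sqrt n)$. Furthermore,
$$T_n\rightsquigarrow N(0,\sigma^2\widehat V)\ \text{ given }\mathbf X,\qquad\text{and}\qquad \widehat V=\mathcal O_{\mathbb P}(1).$$

*Proof.* Given in Appendix A.2. □

This contains Theorem 2.3 of CNL. They assume $4\log d\le C''n$ and take
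$$\lambda'=2(1+2\rho^{1/2}C^2)\sqrt{\frac{\log d}{C''n}},\tag{2.3}$$
where $C''$ is the unspecified constant in their statement of Bernstein's inequality. Lemma B.1 shows that our conditions then hold for every admissible $C''$. We need neither their condition $\mathbb E\boldsymbol X_i=0$ nor their condition $\|\mathbf w^*\|_1^2\sqrt{\log d/n}=\mathcal O(1)$. Growth of $d$ is part of their setting, and Remark B.2 covers bounded $d$ as well.

The approximating law is random and changes with $n$, so the symbol $\rightsquigarrow$ requires a convention. CNL prove the expansion $T_n=N+o_{\mathbb P}(1)$. We prove both this expansion and the statement in Definition 1.2.

One cannot in general divide by $\widehat V^{1/2}$. If $\|\mathbf x^*\|_\infty\le\lambda'$, then $\mathbf w=0$ is feasible and $\widehat V=0$, as noted by Tripuraneni and Mackey (2020) and Cai et al. (2021). The next result shows that prediction intervals are unaffected, and gives a condition under which the division is valid.

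**Corollary 2.4.** In the setting of Theorem 2.3, suppose $\widehat\sigma\to\sigma$ in probability.

(i) Let $Y^*=\mathbf x^{*\top}\boldsymbol\beta^*+\varepsilon^*$, with $\varepsilon^*\sim N(0,\sigma^2)$ independent of the sample. For $0<\alpha<1$, the interval
$$S_{\mathbf x}(\widehat{\boldsymbol\beta})\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma\,\big(1+(\widehat V/n)^{1/2}\big)$$
contains $Y^*$ with probability tending to $1-\alpha$.

(ii) If $s^*\ge1$ and $\|\mathbf x^*\|_\infty\ge c$ for a constant $c>0$, then $T_n/(\widehat\sigma\widehat V^{1/2})\rightsquigarrow N(0,1)$ given $\mathbf X$.

*Proof.* Given in Appendix A.3. □

## 3 Discussion

The shortest earlier proof that we can assemble combines the feasibility argument of Javanmard and Montanari (2014) with a variance bound in expectation, as in Tripuraneni and Mackey (2020). Table 1 compares that combination, the proof of CNL, and ours.

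**Table 1:** Steps in the three proofs. All three also use the error decomposition and a union bound.

| Step | CNL | Earlier combination | This paper |
|---|---|---|---|
| Moments of a product | Whitening and a $\psi_1$ product lemma | Whitening and a $\psi_1$ product lemma | Cauchy–Schwarz, (A.1) |
| Moments of the centered product | Needed | Needed | Not needed |
| Tail bound | General Bernstein inequality, quoted | General Bernstein inequality, quoted | One series, (A.2) |
| Entrywise bound on $\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ | Second use of Bernstein's inequality | Not needed | Not needed |
| Condition on $\lVert\mathbf w^*\rVert_1$ | Needed | Not needed | Not needed |

Relative to CNL, one of the two concentration arguments and one hypothesis disappear. Relative to the earlier combination the gain is smaller, and the overall strategy is the same. The centering estimate disappears, and the general sub-exponential inequality, with its two regimes and its optimization, gives way to one display that is proved in full.

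This economy does not require a larger tuning parameter, since $\lambda_0$ is explicit and smaller than (2.3). Our failure probability at $\lambda_0$ is $2/d$, against $2d^{-3}$ at (2.3) in Lemma 2.2 of CNL. The theorem only needs it to vanish. We do not address the separate results of CNL on additive models.

## Appendix

## A Proofs for the Linear Model

### A.1 Proof of Lemma 2.2

We may assume $d\ge2$. Put $L=2C^2\sqrt\rho$ and $t=\sqrt{\log d/(2n)}$, so that $0<t\le1/6$ and $\lambda_0=8Lt$. Fix one of the $2d$ vectors $\mathbf u\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, and let
$$W_i=(\mathbf u^\top\boldsymbol X_i)(\mathbf w^{*\top}\boldsymbol X_i)/L.$$
By Definition 1.1, $(\mathbb E|\mathbf v^\top\boldsymbol X_i|^{2p})^{1/(2p)}\le C(2p\,\mathbf v^\top\boldsymbol\Sigma\mathbf v)^{1/2}$ for every $\mathbf v$ and every integer $p\ge1$. We have $\mathbf u^\top\boldsymbol\Sigma\mathbf u\le C_{\max}$ and $\mathbf w^{*\top}\boldsymbol\Sigma\mathbf w^*=\mathbf x^{*\top}\boldsymbol\Sigma^{-1}\mathbf x^*\le1/C_{\min}$. Hence, by Cauchy–Schwarz,
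$$\mathbb E|W_i|^p\le\big(2pC^2\sqrt\rho/L\big)^p=p^p.\tag{A.1}$$
Therefore
$$\mathbb Ee^{tW_i}\le1+t\,\mathbb EW_i+\sum_{p\ge2}\frac{(tp)^p}{p!}\le1+t\,\mathbb EW_i+4t^2\le e^{t\mathbb EW_i+4t^2}.\tag{A.2}$$
Here the series starts at $2t^2$, and consecutive terms have ratio $t(1+1/p)^p<et<1/2$. Its convergence also justifies integrating term by term.

Since $\boldsymbol\Sigma\mathbf w^*=-\mathbf x^*$, we have $\mathbf u^\top(\mathbf x^*+\widehat{\boldsymbol\Sigma}\mathbf w^*)=(L/n)\sum_i(W_i-\mathbb EW_i)$. Markov's inequality, independence and (A.2) give
$$\mathbb P\big(\mathbf u^\top(\mathbf x^*+\widehat{\boldsymbol\Sigma}\mathbf w^*)>8Lt\big)\le e^{-8nt^2}\,\mathbb Ee^{t\sum_i(W_i-\mathbb EW_i)}\le e^{-4nt^2}=d^{-2}.$$
Summing over the $2d$ choices of $\mathbf u$ proves the lemma. □

### A.2 Proof of Theorem 2.3

By Lemma 2.2, $\mathbb P(\mathcal A)\to1$. On $\mathcal A$ the vector $\mathbf w^*$ is feasible for (2.2), so $\widehat V\le\mathbf w^{*\top}\widehat{\boldsymbol\Sigma}\mathbf w^*$. The right side has mean $\mathbf w^{*\top}\boldsymbol\Sigma\mathbf w^*\le1/C_{\min}$. Markov's inequality gives $\widehat V=\mathcal O_{\mathbb P}(1)$.

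Substituting (2.1) into the estimator yields
$$T_n=\underbrace{-n^{-1/2}(\mathbf X\widehat{\mathbf w})^\top\boldsymbol\varepsilon}_{N}+\underbrace{\sqrt n\,(\mathbf x^*+\widehat{\boldsymbol\Sigma}\widehat{\mathbf w})^\top(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)}_{\xi}.$$
As $\mathbf X\widehat{\mathbf w}$ is a function of $\mathbf X$, we have $N\mid\mathbf X\sim N(0,\sigma^2\widehat V)$. On $\mathcal A$, the constraint in (2.2) gives
$$|\xi|\le\sqrt n\,\lambda'\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1=\mathcal O_{\mathbb P}(s^*\log d/\sqrt n)=o_{\mathbb P}(1).$$
The supremum in Definition 1.2 is at most $\mathbb E[\min(|\xi|,1)\mid\mathbf X]$, whose mean therefore tends to zero. □

### A.3 Proof of Corollary 2.4

(i) Theorem 2.3 gives $\widehat V=\mathcal O_{\mathbb P}(1)$ and hence $T_n=\mathcal O_{\mathbb P}(1)$. Thus $Y^*-S_{\mathbf x}(\widehat{\boldsymbol\beta})=\varepsilon^*+o_{\mathbb P}(1)$, while the half-width converges in probability to $\sigma\Phi^{-1}(1-\alpha/2)$. Slutsky's theorem gives the claim.

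(ii) We use the variance lower bound of Javanmard and Montanari (2014). Choose $j$ with $|x_j^*|\ge c$. On $\mathcal A$, the constraint and Cauchy–Schwarz give
$$c-\lambda'\le|\mathbf e_j^\top\widehat{\boldsymbol\Sigma}\widehat{\mathbf w}|\le(\widehat\Sigma_{jj}\widehat V)^{1/2}.$$
Since $\lambda'\to0$ and $\mathbb E\widehat\Sigma_{jj}\le C_{\max}$, we get $\mathbb P(\widehat V>0)\to1$ and $1/\widehat V=\mathcal O_{\mathbb P}(1)$. On $\{\widehat V>0\}$, the variable $N/(\sigma\widehat V^{1/2})$ is standard normal given $\mathbf X$, and it differs from $T_n/(\widehat\sigma\widehat V^{1/2})$ by $o_{\mathbb P}(1)$. The last line of Appendix A.2 now applies. □

## B Supplementary Results

Appendix A does not use this section, which serves only to compare hypotheses. Lemma C.3 of CNL involves a constant $C''>0$ with the following property. For all independent centered variables $\eta_1,\dots,\eta_m$ with $0<K=\max_i\sup_{p\ge1}p^{-1}(\mathbb E|\eta_i|^p)^{1/p}<\infty$, and all $r>0$,
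$$\mathbb P\Big(\Big|\frac1m\sum_{i=1}^m\eta_i\Big|\ge r\Big)\le2\exp\Big\{-C''m\min\Big(\frac{r^2}{K^2},\frac rK\Big)\Big\}.\tag{B.1}$$

**Lemma B.1.** Any constant with this property satisfies $C''\le1/8$. Consequently (2.3) is at least $\lambda_0$, and $4\log d\le C''n$ implies $18\log d\le n$.

*Proof.* Let $\eta_i$ take each of the values $\pm1$ with probability $e^{-2}/2$, and be zero otherwise. Then $K=\sup_{p\ge1}e^{-2/p}/p=1/(2e)$, and $\eta_i$ has standard deviation $2K$. Take $r=2Kz/\sqrt m$ in (B.1) and let $m\to\infty$. The central limit theorem gives $1-\Phi(z)\le e^{-4C''z^2}$ for every $z>0$. Since $\log(1-\Phi(z))\sim-z^2/2$ as $z\to\infty$, we obtain $C''\le1/8$.

It follows that (2.3) is at least $4C^2\sqrt{8\rho\log d/n}=\lambda_0$, and that $4\log d\le C''n$ forces $32\log d\le n$. □

**Remark B.2** (Bounded dimension). Theorem 2.3 remains true without the condition $d\to\infty$. Each entry of $\widehat{\boldsymbol\Sigma}$ has variance $\mathcal O(1/n)$. So if $d$ is bounded, the smallest eigenvalue of $\widehat{\boldsymbol\Sigma}$ is at least $C_{\min}/2$ with probability tending to one. On that event $-\widehat{\boldsymbol\Sigma}^{-1}\mathbf x^*$ is feasible and $\widehat V\le2/C_{\min}$. The second paragraph of Appendix A.2 then applies with this event in place of $\mathcal A$. The general case follows because every subsequence has a further subsequence along which $d$ is bounded or tends to infinity.

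## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B* **80** 597–623.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* **4** 329–375.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Cai, T., Cai, T. T. and Guo, Z. (2021). Optimal statistical inference for individualized treatment effects in high-dimensional models. *Journal of the Royal Statistical Society, Series B* **83** 669–719.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics* **45** 615–646.

Chao, S.-K., Ning, Y. and Liu, H. On high dimensional post-regularization prediction intervals. Manuscript.

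Javanmard, A. and Lee, J. D. (2020). A flexible framework for hypothesis testing in high dimensions. *Journal of the Royal Statistical Society, Series B* **82** 685–718.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* **15** 2869–2909.

Tripuraneni, N. and Mackey, L. (2020). Single point transductive prediction. In *Proceedings of the 37th International Conference on Machine Learning*. arXiv:1908.02341.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics* **42** 1166–1202.

Voltarelli, L. and Oliveira, R. I. (2026). Debiasing the lasso under weaker tail assumptions. arXiv:2608.04800.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B* **76** 217–242.
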